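# Tight conditions for the NTK approximation under steepest descent in any norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà and Littwin showed that gradient flow on the square loss, with the model rescaled by $\alpha$, has worst-case NTK approximation error of order $\kappa\asymp T/\alpha$ at time $T$. We determine how far this extends to steepest descent in other norms, the continuous-time model of sign descent and Muon. For every norm, the worst-case error is of order $\sqrt{\rho(\kappa)}$, where $\rho$ is the modulus of smoothness of the dual norm. In particular, it is of order $\sqrt\kappa$ for sign descent and Muon. For the logistic loss, we show that $\alpha$ must be exponential in a power of $T$ for every $\ell^p$ and Schatten-$p$ norm except $p=2$.

## 1 Introduction

The neural tangent kernel (NTK) approximation [JGH18] replaces a model by its linearization at initialization. Chizat, Oyallon and Bach [COB19] explained its accuracy by the large scale of the model's outputs. Boix-Adserà and Littwin [BL23] found how large that scale must be for gradient flow on the square loss, with no conditioning assumption. They asked whether a scale polynomial in the training time also suffices for other losses.

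These works treat the weights as a Euclidean space, and widely used optimizers do not. Without moving averages, and up to the length of the step, Adam is steepest descent in the $\ell^\infty$ norm and Muon is steepest descent in the spectral norm [BN24, J+24]. Even a linear model has nonlinear dynamics under such methods. This leads to our question:

> *How much rescaling does the NTK approximation need when the optimizer is not Euclidean?*

### 1.1 Lazy training in a general norm

**Steepest descent.** Give $\mathbb R^d$, $d\ge2$, a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Let $h:\mathbb R^d\to\mathcal F$ be a $C^1$ model with values in a Hilbert space $(\mathcal F,|\cdot|)$. Operator norms and Lipschitz constants refer to these norms. The duality map is
$$J(g)=\partial\big(\tfrac12\|\cdot\|_*^2\big)(g)=\{v:\langle g,v\rangle=\|g\|_*^2=\|v\|^2\}.$$
For a loss $R\ge0$ and a rescaling factor $\alpha>0$, steepest descent is
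$$\frac{dw}{dt}\in\frac1{\alpha^2}\,J\big(-\nabla_wR(\alpha h(w))\big),\qquad w(0)=w_0.\tag{1}$$
A *trajectory* is an absolutely continuous curve satisfying (1) almost everywhere. Trajectories exist locally because $J$ is upper semicontinuous with compact convex values [AC84], and the bound (4) below extends them to all times. They need not be unique, and our statements hold for every choice.

**NTK approximation.** Let $\bar h(w)=h(w_0)+Dh(w_0)(w-w_0)$, and let $\bar w$ solve (1) with $\bar h$ in place of $h$. We compare the outputs
$$y(t)=\alpha h(w(t))\quad\text{and}\quad\bar y(t)=\alpha\bar h(\bar w(t)).$$
Following [BL23], put
$$R_0=R(\alpha h(w_0)),\qquad \kappa=\frac T\alpha\,\mathrm{Lip}(Dh)\sqrt{R_0}.$$
Here $\mathrm{Lip}(Dh)$ is a Lipschitz constant of $Dh$ on the ball of radius $\sqrt{TR_0}/\alpha$ around $w_0$.

**Proposition 1.1** (Theorems 1.2 and 1.3 of [BL23]). *For the Euclidean norm and the square loss, $|y(T)-\bar y(T)|\le\min(6\kappa,\sqrt8)\sqrt{R_0}$. This is tight up to a constant factor.*

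### 1.2 Our results

**Square loss.** The answer depends on the norm only through the modulus of smoothness of its dual,
$$\rho(\tau)=\max_{\|g\|_*=\|k\|_*=1}\frac{\|g+\tau k\|_*+\|g-\tau k\|_*}2-1.$$

**Theorem 1.2** (Error bound in any norm). *There is an absolute constant $C$ such that, for every norm and the square loss $R(y)=\frac12|y-y^*|^2$,*
$$\sup_{t\le T}|y(t)-\bar y(t)|\le C\sqrt{R_0\,\rho(\min(\kappa,1))}.$$

There is no norm for which this can be improved.

**Theorem 1.3** (Converse to Theorem 1.2). *There is an absolute constant $c>0$ with the following property. Fix any norm and any positive values of $\alpha,T,\mathrm{Lip}(Dh),R_0$. There are a quadratic model $h:\mathbb R^d\to\mathbb R^2$ with $h(w_0)=0$ and a target $y^*$ such that $Dh$ is $\mathrm{Lip}(Dh)$-Lipschitz, the initial square loss is $R_0$, and*
$$\inf_{t\ge0}|y(T)-\bar y(t)|\ge c\sqrt{R_0\,\rho(\min(\kappa,1))}.$$

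The known moduli of the $\ell^q$ and Schatten norms [Lin63, BCL94] give the following table. It takes $R_0$ and $\mathrm{Lip}(Dh)$ of order one and $\kappa\le1$. Its constants may depend on $p$, but not on the dimension.

| $\ell^p$ or Schatten-$p$ norm | Worst-case error | Rescaling needed for error $\varepsilon$ |
|---|---|---|
| $p=1$ (greedy coordinate descent) | $\kappa^{1/2}$ | $T/\varepsilon^2$ |
| $1<p\le2$ | $\kappa$ | $T/\varepsilon$ |
| $2\le p<\infty$ | $\kappa^{p/(2p-2)}$ | $T/\varepsilon^{2-2/p}$ |
| $p=\infty$ (sign descent, Muon) | $\kappa^{1/2}$ | $T/\varepsilon^2$ |

**Logistic loss.** Now let $y\in\mathbb R^n$ list the margins of $n$ samples, and set
$$|y|^2=\frac1n\sum_iy_i^2,\qquad R(y)=\frac1n\sum_i\ell(y_i),\qquad\ell(z)=\log(1+e^{-z}).$$
The average KL divergence between the label distributions predicted by the two models is
$$\mathrm{KL}(t)=\frac1n\sum_i\big[\ell(y_i)-\ell(\bar y_i)-\ell'(\bar y_i)(y_i-\bar y_i)\big].$$
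Standard stability arguments give two upper bounds.

**Proposition 1.4.** *Take the logistic loss and $T\ge1$. Suppose that $R_0\le1$, and that $Dh$ and every coordinate $h_i$ are $1$-Lipschitz. For $t\le T$:*

*(a) in the Euclidean norm, $|y(t)-\bar y(t)|\le2T^2/\alpha$;*

*(b) in any norm, $\mathrm{KL}(t)\le2Te^{\sqrt T}/\alpha$.*

Our second lower bound shows that the gap between (a) and (b) is real.

**Theorem 1.5** (Exponential rescaling is necessary unless $p=2$). *Fix $p\in[1,\infty]$, $p\ne2$, and use the $\ell^p$ or Schatten-$p$ norm. There is $C=C(p)$ such that, for all large $N$ and all $\alpha\le2^N$, some model with $n,d\le N^C$ satisfies the hypotheses of Proposition 1.4 and has, at some time $t\le N^C$,*
$$\inf_{t'\ge0}|y(t)-\bar y(t')|\ge1.$$
*Moreover, there are samples $i,j$ with $y_i(t)\ge2$ and $y_j(t)\le-2$, while $\bar y_i=\bar y_j$ at all times. For $p\in\{1,\infty\}$ one can take $n=O(N)$ and $t=O(N^2)$.*

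The two models therefore disagree on a label, and Pinsker's inequality gives $\mathrm{KL}(t)\ge1/(10n)$. In particular, the order $\sqrt T$ of the exponent in Proposition 1.4(b) is optimal for sign descent and Muon.

The same contrast between the two losses holds for the small-step limit of Adam, with an inverse-polynomial stabilizing constant (Appendix D.4).

**Comparison to [BL23].** For the square loss, the threshold $\alpha\asymp T$ of [BL23] is the same in every norm. Their error rate $O(\kappa)$ holds exactly when $\rho(\tau)=O(\tau^2)$. For the logistic loss, their question about polynomial rescaling has a negative answer in every non-Euclidean $\ell^p$ norm. Thus polynomial rescaling survives a change of either the norm or the loss, but not of both. Our argument also gives a short proof of their upper bound, with $2$ in place of $6$.

### 1.3 Additional related literature

**Kernel regimes of other optimizers and losses.** Infinite-width kernel descriptions of Adam and sign descent, over a fixed number of steps, appear in [YL23, M+23]. Roy and Chakraborty [RC26] prove training-loss guarantees for Muon near initialization, in terms of the smallest NTK eigenvalue. Plenk et al. [P+26] bound the linearization error of gradient flow for classification losses under additional hypotheses. We know of no earlier tight bound on the linearization error in a non-Euclidean norm.

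**Stability of convex dynamics.** Square-root dependence on the data is classical for nonsmooth monotone evolutions such as the sweeping process [Mor77], and Theorem 1.2 refines that type of estimate. Ohta and Sturm [OS12] showed that convexity does not imply contraction in a non-Euclidean normed space.

The closest work to Theorem 1.5 is by Vansover-Hager et al. [VSSK26]. They construct a regularizer and a convex objective for which mirror descent is exponentially sensitive to its initialization. Their construction, like ours, has a clock coordinate and a growing transverse perturbation. In our setting the norm and the loss are prescribed, so the amplification must come from the samples alone.

## 2 Application to neural networks

Consider a two-layer network of width $m$ with weights $w=(a,U)$, evaluated on inputs $x_1,\dots,x_n$:
$$h_j(w)=\frac1m\sum_{i=1}^ma_i\,\sigma(\langle u_i,x_j\rangle).$$
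We use the normalized output norm above. Taking $\alpha=\sqrt m$ gives the NTK parametrization. On the weights, use either the $\ell^\infty$ norm or $\max(\|a\|_\infty,\|U\|_{\rm op}/\sqrt m)$. The second choice corresponds to spectral updates of the hidden layer and sign updates of the output layer.

**Corollary 2.1.** *Suppose that $\|\sigma'\|_\infty$, $\|\sigma''\|_\infty$, $\max_j\|x_j\|_1$, $\|a(0)\|_\infty$ and the initial square loss are at most $K$. Then, in either norm, $|y(T)-\bar y(T)|\le C_K\sqrt T/m^{1/4}$ for all $T$.*

*Proof.* A direction $(a',U')$ of norm at most $1$ has $\|a'\|_\infty\le1$ and $\|U'x_j\|_2\le K\sqrt m$. By Cauchy–Schwarz, $\|D^2h_j\|\le2K^2+(K+1)K^3$ on the unit ball around $w_0$. For $T\le m/K$, apply Theorem 1.2 and $\rho(\tau)\le\tau$. For larger $T$, use $|y-\bar y|\le\sqrt{8R_0}$. ∎

## 3 Proof ideas

### 3.1 Proof ideas for Theorem 1.2

**The approach of [BL23].** Under gradient flow, the residual solves a linear equation with a time-dependent kernel, and [BL23] compares the solution operators using product integrals. When $J$ is nonlinear there are no such operators, so we use an energy estimate.

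**Basic bounds.** For any loss, write
$$u=\alpha(w-w_0),\quad v=\dot u,\quad r=-\nabla R(y),\quad A_t=Dh(w(t)),\quad B_t=A_t-A_0,\quad g=A_t^\top r.$$
Bars denote the same quantities for the linearized model, so $\bar g=A_0^\top\bar r$. Then
$$v\in J(g),\quad\dot y=A_tv,\qquad\bar v\in J(\bar g),\quad\dot{\bar y}=A_0\bar v.\tag{2}$$
The loss decreases at rate $\langle g,v\rangle=\|v\|^2$, so
$$\int_0^T\|v\|^2dt=\int_0^T\|g\|_*^2\,dt\le R_0,\tag{3}$$
and the same holds for $\bar v,\bar g$. As in [COB19, BL23], Cauchy–Schwarz gives
$$\|u(t)\|\le\sqrt{tR_0},\qquad\|B_t\|\le\frac{\kappa\sqrt t}T,\qquad\int_0^T\|B_t\|^2dt\le\frac{\kappa^2}2.\tag{4}$$

For the square loss, put $e=r-\bar r=\bar y-y$ and $k=B_t^\top r$. We have $\dot e=-A_0(v-\bar v)-B_tv$ and $A_0^\top e=g-\bar g-k$. Hence
$$\frac12\frac d{dt}|e|^2=\langle k-g+\bar g,\;v-\bar v\rangle-\langle e,B_tv\rangle.\tag{5}$$
Since $|r|^2\le2R_0$, the bounds (3) and (4) give
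$$\int_0^T\|k\|_*^2\,dt\le\kappa^2R_0,\qquad\int_0^T\|B_t\|\|v\|\,dt\le\kappa\sqrt{R_0/2}.\tag{6}$$

**The Euclidean case.** Here $v-\bar v=g-\bar g$, so the first term of (5) is at most $\|k\|^2/4$. Then $E=\sup_{t\le T}|e|$ satisfies
$$E^2\le\tfrac12\kappa^2R_0+\sqrt2\,\kappa\sqrt{R_0}\,E.$$
This gives $E\le2\kappa\sqrt{R_0}$.

**General norms.** The difference $v-\bar v$ can now be large even when $g-\bar g$ is small. In Appendix A we bound the first term of (5) by a second difference of $\|\cdot\|_*^2$ at scale $k$. This is where $\rho$ enters.

### 3.2 Proof ideas for Theorem 1.3

For sign descent, consider the model $(u_1+\kappa u_1u_2,\ \sqrt\kappa\,u_2)$ with target $(1,0)$. The linearized dynamics never move $u_2$. The quadratic term gives $u_2$ a gradient of order $\kappa$, and sign descent responds at full speed. The second output resists with a force $\kappa u_2$, which matters only once $u_2$ is of order one. By then that output is of order $\sqrt\kappa$. Appendix B places this example along two directions at which the dual norm is least smooth.

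### 3.3 Proof ideas for Theorem 1.5

Let $q$ be the exponent conjugate to $p$. A weight whose gradient is $g$ responds to a small extra force at a rate proportional to $|g|^{q-2}$. If $p\ne2$, we can therefore nearly freeze this response by changing the background gradient. The logistic loss provides a second switch, because a sample has negligible curvature unless it is near the decision boundary.

We operate both switches with a clock. At stage $k$, a pair of samples crosses the boundary and forces $v_k\approx3v_{k-1}$, where the $v_k$ are differences of weights. At that moment $v_{k-1}$ is frozen and $v_k$ is free, so it is $v_k$ that moves. After $N$ stages, an exponentially small nonlinearity has been amplified by about $3^N$.

## 4 Discussion

All our results concern continuous time and worst-case models. We do not claim that Corollary 2.1 is tight for randomly initialized networks.

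The models in Theorem 1.5 have nonzero initial outputs. Most of their output error lies on confidently classified samples, and we show disagreement on only an inverse-polynomial fraction of the labels. Deleting the padding samples from the constructions makes this fraction constant, at the price of $R_0\le N^C$.

For $1<p<\infty$ with $p\neq2$, the logarithm of the necessary rescaling is at least $T^{1/C(p)}$, while $O(\sqrt T)$ suffices to make the KL error inverse-polynomially small. What is the right exponent?

## References

- [AC84] J.-P. Aubin and A. Cellina. *Differential Inclusions.* Springer, 1984.
- [Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- [BCL94] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- [BL23] E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
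- [BN24] J. Bernstein and L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325.
- [COB19] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- [Daf79] C. Dafermos. The second law of thermodynamics and stability. *Arch. Ration. Mech. Anal.*, 1979.
- [Fig76] T. Figiel. On the moduli of convexity and smoothness. *Studia Math.*, 1976.
- [JGH18] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- [J+24] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
- [Lin63] J. Lindenstrauss. On the modulus of smoothness and divergent series in Banach spaces. *Michigan Math. J.*, 1963.
- [M+23] S. Malladi, A. Wettig, D. Yu, D. Chen and S. Arora. A kernel-based view of language model fine-tuning. ICML, 2023.
- [Mor77] J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 1977.
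- [MWE21] C. Ma, L. Wu and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. MSML, 2021.
- [OS12] S. Ohta and K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. *Arch. Ration. Mech. Anal.*, 2012.
- [P+26] J. Plenk, S. Calvo-Ordonez, A. Cartea, Y. Gal, M. van der Wilk and K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606.
- [RC26] A. Roy and S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306.
- [VSSK26] S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431.
- [YL23] G. Yang and E. Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.

## A Proof of Theorem 1.2

The modulus $\rho$ is nondecreasing. We use two published facts, valid for every norm in dimension at least two. By [Lin63], $\rho(\tau)\ge\sqrt{1+\tau^2}-1$, so
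$$\rho(\tau)\ge\tau^2/3\qquad(0<\tau\le1).\tag{7}$$
By [Fig76], there is an absolute constant $C_F$ such that
$$\rho(\tau')/\tau'^2\le C_F\,\rho(\tau)/\tau^2\qquad(0<\tau\le\tau').\tag{8}$$

For a convex function $\Psi$, write $\Delta(x,k)=\Psi(x+k)+\Psi(x-k)-2\Psi(x)$.

**Lemma A.1.** *Let $v\in\partial\Psi(g)$, $\bar v\in\partial\Psi(\bar g)$ and $x=(g+\bar g)/2$. For every $k$,*
$$\langle k-g+\bar g,\,v-\bar v\rangle\le2\Delta(x,k/2).$$

*Proof.* Put $z=(k-g+\bar g)/2$. Then $g+z=x+k/2$ and $\bar g-z=x-k/2$. The subgradient inequalities give
$$\langle z,v\rangle\le\Psi(x+k/2)-\Psi(g),\qquad-\langle z,\bar v\rangle\le\Psi(x-k/2)-\Psi(\bar g).$$
Add them and use $\Psi(g)+\Psi(\bar g)\ge2\Psi(x)$. ∎

**Lemma A.2.** *For $\Psi=\frac12\|\cdot\|_*^2$ and $0<\tau\le1$,*
$$\Delta(x,k)\le(2C_F+3)\,\rho(\tau)\big(\|x\|_*^2+\|k\|_*^2/\tau^2\big).$$

*Proof.* Let $a=\|x\|_*$ and $b=\|k\|_*$. By continuity we may assume $a,b>0$. Write $\|x\pm k\|_*=a+d_\pm$. Then $|d_\pm|\le b$ and $d_++d_-\le2a\rho(b/a)$, so
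$$\Delta(x,k)=a(d_++d_-)+\tfrac12(d_+^2+d_-^2)\le2a^2\rho(b/a)+b^2.$$
If $b/a\le\tau$, then $a^2\rho(b/a)\le a^2\rho(\tau)$. Otherwise (8) gives $a^2\rho(b/a)\le C_F\rho(\tau)b^2/\tau^2$. Finally, $b^2\le3\rho(\tau)b^2/\tau^2$ by (7). ∎

*Proof of Theorem 1.2.* Let $E=\sup_{t\le T}|e(t)|$. Both losses are nonincreasing, so $E\le\sqrt{8R_0}$. By (7), this settles the case $\kappa>1$. If $\kappa=0$, then (5) and Lemma A.1 give $E=0$.

For $0<\kappa\le1$, apply both lemmas to (5), with $\tau=\kappa$:
$$\frac12\frac d{dt}|e|^2\le C\rho(\kappa)\Big(\|g\|_*^2+\|\bar g\|_*^2+\frac{\|k\|_*^2}{\kappa^2}\Big)+E\,\|B_t\|\|v\|.$$
Integrating with (3) and (6) gives
$$E^2\le6C\rho(\kappa)R_0+\sqrt2\,\kappa\sqrt{R_0}\,E.$$
Since $\kappa^2\le3\rho(\kappa)$, the theorem follows. ∎

## B Proof of Theorem 1.3

Set $\varepsilon=\min(\kappa,1)/2$ and $\tau=\varepsilon/1000$.

### B.1 Choosing two directions

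**Lemma B.1.** *There are $g,b$ with $\|g\|_*=1$ and $\|b\|_*\le1$ such that:*

*(i) $\|ag+\beta b\|_*\ge|a|$ for all $a,\beta\in\mathbb R$;*

*(ii) the function $\nu(z)=\|g+zb\|_*-1$ satisfies $\nu(z)/z\ge\rho(\tau)/(4\tau)$ for all $z\ge4\tau$.*

*Proof.* Let the unit vectors $g,k$ attain $\rho(\tau)$. Choose $v_0$ with $\|v_0\|=\langle g,v_0\rangle=1$. Put $\theta=\langle k,v_0\rangle\in[-1,1]$ and $k'=k-\theta g$. Then
$$\rho(\tau)=\sum_\pm\frac{1\pm\tau\theta}2\Big(\Big\|g\pm\frac{\tau}{1\pm\tau\theta}k'\Big\|_*-1\Big).$$
This is a convex combination, so for one sign the bracket is at least $\rho(\tau)$. Take $b=\pm k'/2$ with that sign.

Since $\langle b,v_0\rangle=0$, pairing with $v_0$ proves (i). The function $\nu$ is convex, vanishes at $0$, and is at least $\rho(\tau)$ somewhere in $(0,4\tau]$. This proves (ii). ∎

### B.2 The normalized model

Write $\xi=\langle g,u\rangle$ and $\zeta=\langle b,u\rangle$, and define
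$$f(u)=(\xi+\varepsilon\xi\zeta,\ \sigma\zeta),\qquad\sigma^2=640\tau^2/\rho(\tau).$$
Train $f$ from $u=0$, with $\alpha=1$ and target $(1,0)$. Let $r_1=1-\xi-\varepsilon\xi\zeta$. The dynamics are $\dot u\in J(G)$, where
$$G=ag+\beta b,\qquad a=r_1(1+\varepsilon\zeta),\qquad\beta=\varepsilon r_1\xi-\sigma^2\zeta.$$
The subgradient inequality for $\frac12\|\cdot\|_*^2$ at $G$, together with (i), gives
$$\beta\dot\zeta\ge\tfrac12\|G\|_*^2-\tfrac12a^2\ge0.\tag{9}$$
For the linearized model the same inequality holds with $\beta=-\sigma^2\bar\zeta$. Hence $\bar\zeta=0$ at all times.

We follow the nonlinear model for $0\le t\le1/8$. The initial loss is $1/2$, so (4) gives $|\xi|,|\zeta|\le1/4$. Also $|r_1|\le1$, because the loss is nonincreasing. Therefore
$$23/32\le r_1\le1,\qquad1/2\le a\le5/4.$$

*The first coordinate grows.* If $\sigma^2|\zeta|>\varepsilon/4$, then $\beta$ and $\zeta$ have opposite signs, and (9) prevents $|\zeta|$ from increasing. Thus $\sigma^2|\zeta|\le\varepsilon/4$ throughout, and $|\beta|\le\varepsilon/2\le a/2$. Since $\|G\|_*\ge a$,
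$$a\dot\xi=\|G\|_*^2-\beta\dot\zeta\ge\|G\|_*(\|G\|_*-|\beta|)\ge a^2/2.$$
Hence $\xi(t)\ge t/4$. It follows that $\zeta\ge0$, because $\zeta<0$ would imply $\beta>0$ and so $\dot\zeta\ge0$.

*The second coordinate follows.* For $t\ge1/16$ we have $\varepsilon r_1\xi\ge\varepsilon/100=10\tau$. At any such time with $\sigma^2\zeta<5\tau$, we get $\beta\ge5\tau$ and $\beta/a\ge4\tau$. The middle term of (9) is at least $a^2\nu(\beta/a)$, so (ii) gives
$$\dot\zeta\ge a\,\frac{\nu(\beta/a)}{\beta/a}\ge\frac{\rho(\tau)}{8\tau}.$$
Consequently
$$\zeta(1/8)\ge\min\Big(\frac{5\tau}{\sigma^2},\frac{\rho(\tau)}{128\tau}\Big)=\frac{\rho(\tau)}{128\tau}.$$
The second output at time $1/8$ is therefore at least $\sqrt{\rho(\tau)}/6$.

### B.3 Rescaling

Let $Y=\sqrt{2R_0}$ and $\lambda=Y\sqrt{8T}/\alpha$. Take
$$h(w)=\frac Y\alpha f(w/\lambda),\qquad w_0=0,\qquad y^*=(Y,0).$$
The initial loss is $R_0$. Since $Df$ is $2\varepsilon$-Lipschitz, $Dh$ has Lipschitz constant at most $2\varepsilon\alpha/(8TY)\le\mathrm{Lip}(Dh)$.

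Under (1), $u=w/\lambda$ solves $\dot u\in J(G)/(8T)$, so time $T$ corresponds to normalized time $1/8$. Thus $y_2(T)\ge Y\sqrt{\rho(\tau)}/6$, while $\bar y_2\equiv0$. By (8), $\rho(\tau)\ge\rho(\min(\kappa,1))/(2000^2C_F)$, which completes the proof. ∎

## C Proof of Proposition 1.4

We use (2)–(4). For the logistic loss, $r_i=-\ell'(y_i)$. Hence $|r|\le1$, and $r$ is a $\frac14$-Lipschitz function of $y$.

**(a)** The function $F(u)=R(y(0)+A_0u)$ is convex, and $\dot{\bar u}=-\nabla F(\bar u)$. Taylor's theorem and (4) give $|y-y(0)-A_0u|\le t/(2\alpha)$. Therefore
$$\|\dot u+\nabla F(u)\|\le\frac{\sqrt t}\alpha+\frac t{8\alpha}.$$
Since $\nabla F$ is monotone, $\|u-\bar u\|$ is at most the integral of the right side, which is at most $T^2/\alpha$. So $|y-\bar y|\le T^2/\alpha+T/(2\alpha)\le 2T^2/\alpha$.

**(b)** We use the relative entropy method [Daf79] with the inequality $|\ell'''|\le\ell''$ [Bac10]. The derivative of the $i$-th term of $\mathrm{KL}$ is
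$$\big(\ell'(y_i)-\ell'(\bar y_i)\big)(\dot y_i-\dot{\bar y}_i)+\big[\ell'(y_i)-\ell'(\bar y_i)-\ell''(\bar y_i)(y_i-\bar y_i)\big]\dot{\bar y}_i.$$
By Taylor's formula with integral remainder, the square bracket is bounded in absolute value by the $i$-th term of $\mathrm{KL}$. Also $|\dot{\bar y}_i|\le\|\bar v\|$. The average of the first terms is
$$-\langle r-\bar r,A_tv-A_0\bar v\rangle=-\langle g-\bar g,v-\bar v\rangle+\langle\bar r,B_tv\rangle-\langle r,B_t\bar v\rangle.$$
Since $J$ is monotone,
$$\frac d{dt}\mathrm{KL}\le\|B_t\|(\|v\|+\|\bar v\|)+\|\bar v\|\,\mathrm{KL}.$$
Grönwall's inequality, (3) and (4) give $\mathrm{KL}(t)\le\sqrt2\,\kappa\sqrt{R_0}\,e^{\sqrt{TR_0}}$, which implies (b). ∎

If $h$ is affine, then $B_t=0$ and this argument gives $\mathrm{KL}\equiv0$. We record the consequence.

**Lemma C.1.** *For an affine model satisfying the hypotheses of Proposition 1.4, all trajectories from $w_0$ have the same outputs.*

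## D Proof of Theorem 1.5

### D.1 Reductions

Throughout, $N$ is large. The constants $c,C$, and those implicit in $\asymp$, depend only on $p$. Put $\phi(z)=-\ell'(z)=1/(1+e^z)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$.

**Schatten norms.** Given a model on $\ell^p$, apply it to the diagonal of a square matrix. Its gradient is then a diagonal matrix. Taking the diagonal does not increase the Schatten-$p$ norm, and it preserves the pairing with diagonal matrices. So the diagonal of a Schatten trajectory is an $\ell^p$ trajectory, and the Lipschitz bounds are preserved. It suffices to treat $\ell^p$.

**Scaling.** We will construct margins $f_1(u),\dots,f_n(u)$ and study
$$\dot u\in J(G),\qquad G=-\nabla\mathcal L,\qquad\mathcal L=\sum_i\ell(f_i),\qquad u(0)=0.\tag{10}$$
Let $P\ge1$ bound the Lipschitz constants of the $f_i$. Set $h(w)=\alpha^{-1}f(\alpha w/P)$ and $w_0=0$. Each $h_i$ is then $1$-Lipschitz, and $\mathrm{Lip}(Dh)\le\alpha\,\mathrm{Lip}(Df)$. In the variable $u=\alpha w/P$, equation (1) is (10) slowed down by the factor $nP^2$.

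Both constructions have $\mathcal L(0)\le n$ and $\mathrm{Lip}(Df)\le N^Ce^{-N}$. They therefore meet the hypotheses of Proposition 1.4 for all $\alpha\le2^N$.

**Symmetry.** Some samples come in pairs with margins $y\pm z$. In each construction, an isometry of the weights exchanges the two members of every pair in the linearized model and fixes the other outputs. It maps linearized trajectories to linearized trajectories. By Lemma C.1, the linearized model gives equal margins to the members of each pair at all times.

Among the pairs are *probes* and *padding*, which share the same $z$. The padding makes up at least half of the samples. It suffices to reach a time at which the probes have $y=0$ and $z\ge2$. A probe pair then supplies the samples $i,j$ of the theorem, and the padding gives an output error of at least $z/\sqrt2\ge1$.

### D.2 The cases $p=\infty$ and $p=1$

The map $(u_1,u_2)\mapsto(u_1+u_2,u_1-u_2)$ is an isometry from the $\ell^1$ plane to the $\ell^\infty$ plane. So we need only treat $p=\infty$, with two weights $(s,v)$. Put $S=8N$ and use these samples.

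| Samples | Margin | Copies |
|---|---|---|
| Drivers | $s-S+e^{-N}\chi(s)\tanh(v/S)$ | $8$ |
| Probes | $S-s\pm v/N$ | $1$ pair |
| Padding | $S\pm v/N$ | $200N$ pairs |

Then $n=O(N)$, $\mathcal L(0)\le n$, and we can take $P=2$.

While $s\le S$, the drivers contribute at least $3$ to $G_s$, and the probes contribute at least $-2$. Hence $\dot s=\|G\|_1\ge1$ and $|\dot v|\le\dot s$. In particular, $|v|\le S$.

For $1/2\le s\le6N$, the drivers contribute at least $ce^{-N}/N$ to $G_v$. All other samples together contribute at most $ne^{8-2N}$ in absolute value. So $G_v>0$ and $\dot v=\dot s$ on this interval. When $s=S$,
$$v\ge(6N-\tfrac12)-(2N+\tfrac12)\ge2N,$$
so $z=v/N\ge2$. This takes time at most $8N$ in (10), and hence $O(N^2)$ in (1). ∎

### D.3 The case $1<p<\infty$, $p\ne2$

Let $q=p/(p-1)$ and $\psi(x)=\mathrm{sgn}(x)|x|^{q-1}$. Then $J(G)=\|G\|_q^{2-q}\psi(G)$, with $\psi$ applied coordinatewise.

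**Parameters.** Define, in order,
$$a_1=N^{-2},\qquad a_0=a_1N^{-5/|q-2|},\qquad M=\max(a_0^{q-2},a_1^{q-2}),\qquad b=N/\sqrt M,$$
$$V=\frac{a_0}{N(1+b)^2},\qquad L=\frac4V,\qquad\theta=N^2(b+NL)^q,\qquad\Theta=20N\theta,\qquad\omega=\Theta^{-(q-1)/q}.$$
All of these lie in $[N^{-C},N^C]$. The smaller of $a_0^{q-2}$ and $a_1^{q-2}$ equals $N^{-5}M$. The only exponentially small parameter is $\delta=3^{-N}V$.

**The model.** The weights are $u_0$ and $u_k^\pm$ for $1\le k\le N$. Write
$$s=\omega u_0,\qquad m_k=u_k^++u_k^-,\qquad v_k=u_k^+-u_k^-,\qquad v_0=\delta\chi(s).$$

| Samples | Margin | Copies |
|---|---|---|
| Driver | $\Theta(s-N-1)$ | $1$ |
| Couplers, $1\le k\le N$ | $N(k-s)\pm b(v_k-3v_{k-1})$ | $1$ pair for each $k$ |
| Background, $1\le k\le N$ | $a_0m_k$ | $1$ for each $k$ |
| Gates, $1\le k\le N$ | $a_1m_k+\mathrm{sgn}(q-2)\,N(s-k-\frac12)$ | $1$ for each $k$ |
| Probes | $\theta(N+1-s)\pm Lv_N$ | $N$ pairs |
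| Padding | $N\pm Lv_N$ | $\lceil N\Theta\rceil$ pairs |

The only nonlinear term is $v_0$, and linearization replaces it by $0$. The symmetry required in D.1 swaps $u_k^+$ and $u_k^-$ for all $k$. We have $n,P\le N^C$ and $\mathrm{Lip}(Df)\le N^C3^{-N}$. Also
$$\mathcal L(0)\le(N+1)\Theta+CN^3+ne^{-N}\le n.$$

**Step 1: the clock.** Let $G_s=-\partial_s\mathcal L$. While $s\le N+1$, the driver contributes between $\Theta/2$ and $\Theta$ to $G_s$. The other samples contribute at most $2N\theta+4N^2\le\Theta/4$ in absolute value. Hence $G_s\asymp\Theta$ and $N^{-C}\le\|G\|_q\le N^C$. By the choice of $\omega$,
$$\dot s=\|G\|_q^{2-q}(G_s/\Theta)^{q-1}\ge N^{-C}.$$
So $s$ reaches $N+1$ in time at most $N^C$, and we may use $s$ as the time variable. With $g_k=-\partial_{m_k}\mathcal L$ and $\gamma_k=-\partial_{v_k}\mathcal L$,
$$\frac{du_k^\pm}{ds}=\eta(s)\,\psi(g_k\pm\gamma_k),\qquad\eta=(\Theta/G_s)^{q-1}\asymp1.\tag{11}$$

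**Step 2: an averaging system.** Put $x_k=v_k/(3^k\delta)$, so that $x_0=\chi(s)$ and $Lv_N=4x_N$. Set $x_{N+1}=0$ and $s_1=N+1-N/\theta$. We work on the initial part of $[0,s_1]$ on which
$$|m_k|\le N^2\quad\text{and}\quad|x_k|\le2\quad\text{for all }k.\tag{12}$$

First consider
$$g_k=a_0\phi(a_0m_k)+a_1\phi\big(a_1m_k+\mathrm{sgn}(q-2)N(s-k-\tfrac12)\big).$$
It lies in $[a_0/4,2a_1]$. If $q>2$, it is of order $a_1$ for $s\le k+1/4$ and of order $a_0$ for $s\ge k+3/4$. If $q<2$, these two orders are exchanged. In both cases,
$$g_k^{q-2}\le CM\ \text{ always},\qquad g_k^{q-2}\ge cM\ \text{ for }s\le k+\tfrac14,\qquad g_k^{q-2}\le CN^{-5}M\ \text{ for }s\ge k+\tfrac34.\tag{13}$$

Next, a pair with margins $y\pm z$ contributes
$$\phi(y+z)-\phi(y-z)=-Hz,\qquad H=\int_{-1}^1\ell''(y+tz)\,dt,$$
to $-\partial_z\mathcal L$. Under (12) every pair has $|z|\le8$, so $H\asymp e^{-|y|}$. For the $k$-th coupler, call this coefficient $H_k\asymp e^{-N|s-k|}$.

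Define $H_{N+1}$ to be $L^2/(9b^2)$ times the sum of the coefficients of all probe and padding pairs. These pairs have $y\ge N$ for $s\le s_1$, so $H_{N+1}\le N^Ce^{-N}$. With this convention, for $1\le k\le N$,
$$\gamma_k=3^k\delta\,b^2\big[H_k(x_{k-1}-x_k)+9H_{k+1}(x_{k+1}-x_k)\big].$$
In particular, $|\gamma_k|\le CVb^2\le Ca_0/N\le g_k/2$. By (11), $dv_k/ds=D_k\gamma_k$, where
$$D_k=\eta\int_{-1}^1\psi'(g_k+t\gamma_k)\,dt\asymp g_k^{q-2}.$$
We obtain the exact equations
$$\frac{dx_k}{ds}=\lambda_k(x_{k-1}-x_k)+\mu_k(x_{k+1}-x_k),\qquad\lambda_k=b^2D_kH_k,\quad\mu_k=9b^2D_kH_{k+1}.\tag{14}$$

The coefficients are nonnegative, the initial values are $0$, and $x_0,x_{N+1}\in[0,1]$. The maximum principle gives $0\le x_k\le1$. Also $|dm_k/ds|\le C\psi(3a_1)\le C$, so $|m_k|\le CN$. Both bounds are strictly stronger than (12). By continuity, (12) and (14) hold on all of $[0,s_1]$.

**Step 3: amplification.** Since $b^2M=N^2$, the bounds (13) give
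$$\lambda_k\ge cN^2\ \text{ for }|s-k|\le1/N,\qquad\mu_k\le CN^{-3}\ \text{ on }[0,s_1].\tag{15}$$
For the second bound, use the last part of (13) when $s\ge k+3/4$. For earlier $s$, use $H_{k+1}\le N^Ce^{-N/4}$.

Let $E_k$ be the supremum of $1-x_k$ on $[k+\frac12,s_1]$. Then $E_0=0$. On $[k-\frac12,s_1]$, the function $Z=1-x_k-E_{k-1}$ satisfies $Z\le1$ and, by (14),
$$\frac{dZ}{ds}\le-\lambda_kZ+CN^{-3}.$$
By (15), $\int_{k-1/2}^{k+1/2}\lambda_k\,ds\ge cN$. Integrating the inequality gives
$$E_k\le E_{k-1}+e^{-cN}+CN^{-2}.$$
Summing over $k$, we conclude that $1-C/N\le x_N(s_1)\le1$.

**Step 4: the probes reach the boundary.** It remains to cross $[s_1,N+1]$, an interval of length $N/\theta$. While $|x_N|\le2$, the padding contributes at most $nLe^{8-N}$ to $|\gamma_N|$. Using $\phi\le1$ for the other samples, we get $|g_N\pm\gamma_N|\le C(b+NL)$. By (11), the change in $x_N$ is at most
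$$CL(b+NL)^{q-1}\,\frac N\theta\le\frac CN.$$
So $|x_N|\le2$ persists, and $x_N(N+1)\ge1/2$. At $s=N+1$ the probes have $y=0$ and $z=4x_N\ge2$. By D.1, this proves the theorem. ∎

### D.4 The small-step limit of Adam

With fixed averaging parameters and vanishing step size, Adam follows the coordinatewise rule $\psi_\epsilon(x)=x/(|x|+\epsilon)$ [MWE21]. In the notation of Section 3.1, we consider $v=\psi_\epsilon(g)$, and measure the weights in $\ell^\infty$.

**Square loss.** The map $\psi_\epsilon$ is the gradient of a convex function that is $1$-Lipschitz in $\ell^1$. The loss is nonincreasing and $\|v\|_\infty\le1$. If $Dh$ is Lipschitz on the ball of radius $T/\alpha$, then $\|B_t\|\le t\,\mathrm{Lip}(Dh)/\alpha$. Lemma A.1 bounds the first term of (5) by $2\|k\|_1$, so the right side of (5) is at most $4\sqrt{2R_0}\,\|B_t\|$. Hence, for every $\epsilon>0$,
$$|y(T)-\bar y(T)|^2\le6T^2\,\mathrm{Lip}(Dh)\sqrt{R_0}/\alpha.$$

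**Logistic loss.** Use the construction of D.3, with the gates oriented as for $q<2$, and with
$$a_0=N^{-5},\qquad M=1/a_0,\qquad\theta=N^2L,\qquad\omega=1.$$
The other parameters are defined as before. Take $\epsilon=a_0/(nP)\ge N^{-C}$. The variable $u=\alpha w/P$ then solves $\dot u=\psi(G)/P$, where $\psi(x)=x/(|x|+a_0)$. The proof changes as follows.

- In Step 1, $\dot s\ge1/(2P)$, and (11) holds with $\eta=1/\psi(G_s)\in[1,2]$.
- In Step 2, $D_k\asymp a_0/g_k^2$. This quantity satisfies the three bounds of (13), so Steps 2 and 3 go through.
- In Step 4, $|\psi|\le1$ bounds the change in $x_N$ by $CLN/\theta=C/N$.
- The linearized trajectory is unique because $\psi$ is Lipschitz. This replaces Lemma C.1.

Thus, for every $\alpha\le2^N$, this flow also reaches output error at least $1$, and disagrees with its linearization on a label, by time $N^C$. ∎
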